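# Reinforcement Learning with Smooth Regret: Optimal, Horizon-Free Learning in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth regret makes contextual bandits tractable on arbitrary action spaces, by comparing the learner with distributions that cannot concentrate on rare actions. We show that the same principle suffices for reinforcement learning, at the same rate. Call a policy $h$-smooth if it visits any set of state-action pairs of base measure $\varepsilon$ with probability at most $\varepsilon/h$. Given a class $\mathcal M$ containing the true model and a sampler for the base measure, our algorithm has regret $O(\sqrt{T\log|\mathcal M|/h})$ against the best $h$-smooth policy for each adversarially chosen context. The hidden constant is absolute: it does not depend on the horizon, the state space or the action space. We need no resets and no structural assumption on the dynamics. The rate is optimal up to a constant, as is the algorithm's tradeoff when $h$ is unknown. We also give an oracle-efficient variant. Consequences include $\sqrt T$ regret against every policy covered by a reference policy, and horizon-free standard regret in tabular and factored contextual MDPs.

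## 1 Introduction

In a large action space, the best action may be too rare to find. Sequential problems such as continuous control compound this difficulty. Good states can be rare too, and reaching them may require a long and precise sequence of actions.

One response is to restrict the environment. Low Bellman rank (Jiang et al., 2017), coverability (Xie et al., 2023) and a bounded Decision-Estimation Coefficient (Foster et al., 2021) all permit sample-efficient exploration. These conditions constrain the whole problem, so they can fail because of a region that no good policy visits.

Another response is to restrict the benchmark. For contextual bandits, Zhu and Mineiro (2022), building on Krishnamurthy et al. (2020), compete with all action distributions of density at most $1/h$ relative to a base measure $\mu$. They obtain $\sqrt{T/h}$-type regret with an arbitrary realizable function class. Later work on large action spaces addresses data reuse (Rucker et al., 2023) and offline oracles (Qin and Zhang, 2026), still with one decision per round.

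Reinforcement learning has its own tradition of competing with policies covered by a base distribution, but those results require more access to that distribution. Kakade and Langford (2002) and Bagnell et al. (2003) reset the environment to it. Ross and Bagnell (2012) and Uehara and Sun (2022) observe transitions from it. Song et al. (2024) use only unlabeled states, assuming that some policy generated them. These are sample complexity results with polynomial dependence on the horizon. Even if the learner can run a policy that generates the base distribution, exploring and then committing gives only $T^{2/3}$ regret.

Two obstacles separate the sequential problem from the bandit problem. A bandit learner can play any sample from $\mu$, whereas a sampled state may be hard or impossible to reach. Also, which policies are smooth depends on the unknown dynamics. Treating whole action sequences as arms avoids both obstacles, but makes $1/h$ exponential in the horizon.

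**Contributions.** We show that neither obstacle has a statistical cost.

- We define smooth regret for policies that make arbitrarily many adaptive queries to an unknown stochastic system. For every finite realizable model class, we achieve regret $O(\sqrt{T\log|\mathcal M|/h})$, with no horizon factor and no additional logarithm (Theorem 1). To our knowledge, this is the first $\sqrt T$ guarantee of this kind for general MDPs.
- For policies that do not repeat queries, we give a reduction to online estimation, online regression, sampling and planning oracles that keeps this rate (Theorem 2).
- One run of our algorithm handles every $h$ simultaneously, without a master algorithm (Theorem 3). A lower bound shows that both the rate and the tradeoff are optimal up to constants (Theorem 4).

The main tool is a simulation lemma in which the exploration bonus is a *maximum* along the trajectory rather than a sum.

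### 1.1 Paper Organization

Section 2 defines the protocol, the benchmark and the oracles. Section 3 presents the algorithms. Section 4 treats unknown smoothness and the lower bound. Section 5 derives consequences, and Section 6 discusses limitations. The appendices contain the remaining proofs.

## 2 Problem Setting

Let $\mathcal X,\mathcal Z,\mathcal Y$ be standard Borel spaces of contexts, queries and answers. A *model* $M$ is a Markov kernel that assigns a distribution $M(x,z)$ on $\mathcal Y$ to each context and query.

A *policy* $\pi$ is a measurable randomized program. Given $x$, it draws a seed $\omega$ and makes queries $z_1,z_2,\dots$, each determined by the seed and the earlier answers. Under $M$, the answer $y_i$ is a fresh draw from $M(x,z_i)$. The program then halts with a loss $\ell\in[0,1]$ determined by its trajectory $\tau=(\omega,z_1,y_1,z_2,y_2,\dots)$. Each policy has some finite bound on its number of queries, which plays no role in our guarantees.

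We write $\mathbb P_x^{M,\pi}$ and $\mathbb E_x^{M,\pi}$ for the law of $\tau$ and its expectation, and set $L_M(x,\pi):=\mathbb E_x^{M,\pi}[\ell]$.

The learner is given an arbitrary set $\Pi$ of policies and a class $\mathcal M$ of models. In round $t\in[T]$, an adaptive adversary reveals $x_t$. The learner chooses $\pi_t\in\Pi$, runs it in the true model $M^\star$, and observes the trajectory.

**Assumption 1 (Realizability).** $M^\star\in\mathcal M$.

Unless stated otherwise, $2\le|\mathcal M|<\infty$.

**The smooth regret.** Each context has a base probability measure $\mu_x$ on $\mathcal Z$. For $h\in(0,1]$, a policy $\pi$ is *$h$-smooth at $x$* if
$$
\mathbb P_x^{M^\star,\pi}(\text{some query lies in }E)\le \mu_x(E)/h\qquad\text{for every measurable }E\subseteq\mathcal Z. \tag{1}
$$
Let $\mathsf{Smooth}_h(x)$ be the infimum of $L_{M^\star}(x,\pi)$ over such $\pi\in\Pi$, or $1$ if there is none. Define
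$$
\mathbf{Reg}_h(T):=\sum_{t=1}^T\big(L_{M^\star}(x_t,\pi_t)-\mathsf{Smooth}_h(x_t)\big).
$$
Only the comparator must satisfy (1). Other policies can behave arbitrarily, and $\mu_x$ can put mass on queries that no policy reaches. Three examples show the scope of the definition.

- *Contextual bandits.* A policy queries one action drawn from a distribution $Q$, and (1) says $dQ/d\mu_x\le1/h$. This is the benchmark of Zhu and Mineiro (2022). Randomly rounding the observed loss to $\{0,1\}$ turns their class of mean losses into a model class of the same size.
- *Markov decision processes.* A query is a state-action pair, and an answer is a cost and a next state. The set $\Pi$ contains only programs that query from the current state, so there are no resets. Total cost is normalized to $[0,1]$. If the occupancy measures satisfy $\sum_i d_i^\pi\le\mu_x/h$, then $\pi$ is $h$-smooth. For example, a density ratio of $C$ at each of $H$ steps gives $1/h=CH$. Condition (1) is weaker, because it does not count repeated visits. The horizon affects our bounds only through the smoothness of the comparator.
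- *Factored systems.* Suppose each of $m$ state coordinates is updated independently, given $k$ state or action coordinates in $[0,1]$. One transition is then $m$ queries in $[m]\times[0,1]^k$. Take $\mu_x$ uniform. If the relevant $k$-dimensional marginals have density at most $C$ at each of $H$ steps, the policy is smooth with $1/h=CmH$. This is linear in the dimension, even if the joint state distribution is singular.

### 2.1 Computational Oracles

**The sampling oracle.** Given $x$, it returns a fresh $z\sim\mu_x$. It returns no answer for $z$ and no way of reaching $z$.

**The planning oracle.** Let $n_\tau(z)$ be the number of times that $\tau$ queries $z$. For measurable $\beta:\mathcal Z\to[0,\infty)$, define the bonus
$$
B_\beta(\tau):=1\wedge\max_z\, n_\tau(z)\beta(z). \tag{2}
$$
Given a known model $\widehat M$, the oracle $\mathsf{Plan}(x,\widehat M,\beta)$ returns a minimizer over $\Pi$ of
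$$
\mathbb E_x^{\widehat M,\pi}\big[\ell-4B_\beta\big].
$$
This is the counterpart of the argmin oracle for bandits. In an MDP without repeated queries, it is ordinary planning with the running maximum of $\beta$ added to the state. We assume exact, measurable minimization. An error of $\varepsilon$ per call adds $\varepsilon T$ to the regret.

### 2.2 Additional Notation

We write $a\wedge b=\min\{a,b\}$, and use $0/0=0$ and $a/0=\infty$ for $a>0$. All constants in $O(\cdot)$ are absolute. Total variation distance is $\mathrm{TV}$. The Hellinger metric is defined by $d_{\mathsf H}^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

We drop the context when it is fixed. For two models, put
$$
c_{M,M'}(z):=d_{\mathsf H}^2\big(M(z),M'(z)\big),\qquad D_{M,M'}(\tau):=1\wedge\sum_i c_{M,M'}(z_i).
$$

## 3 Optimal Algorithm with Smooth Regret

Algorithm 1 maintains a probability vector $w_t$ on $\mathcal M$. It plans in a consensus model, with a bonus for visiting queries where the weighted models disagree. Occasionally it draws a query from the base measure and increases the weight of the models that dissent there.

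> **Algorithm 1: SmoothTilt**
>
> **Input:** sampling rate $\kappa\in(0,1/2]$ and $\Lambda>0$. Set $\gamma=\kappa T/\Lambda$, and let $w_1$ be uniform.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$. Form the median model $\widehat M_t$ and the functions $\beta_t,v_{t,M}$ defined below.
> 2. Run $\pi_t=\mathsf{Plan}(x_t,\widehat M_t,\beta_t)$.
> 3. With probability $\kappa$, draw $\tilde z\sim\mu_{x_t}$ and set $w_{t+1}(M)\propto w_t(M)\,(1+v_{t,M}(\tilde z))$.
> 4. Otherwise set $w_{t+1}(M)\propto w_t(M)\prod_i M(y_i\mid x_t,z_i)^{1/4}$, using the observed trajectory.

Here $M(y\mid x,z)$ is a density relative to the sum of the kernels in $\mathcal M$.

**The median model.** At a query $z$, let $r(M)$ be the smallest radius such that
$$
w_t\{M':d_{\mathsf H}(M(z),M'(z))\le r(M)\}>1/2.
$$
Set $\widehat M_t(z)=M(z)$ for the first $M\in\mathcal M$ that minimizes $r(M)$. This is the metric median of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Averaging the kernels instead would let a wrong model of small weight perturb every step of a long trajectory.

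**The disagreement scale.** Define
$$
\beta_t(z):=\inf\Big\{b>0:\sum_M w_t(M)\Big(1\wedge\frac{c_{M,\widehat M_t}(z)}{b}\Big)\le\frac1\gamma\Big\},
\qquad
v_{t,M}(z):=1\wedge\frac{c_{M,\widehat M_t}(z)}{\beta_t(z)}. \tag{3}
$$
Thus $v_{t,M}(z)$ measures the dissent of $M$ relative to the bonus at $z$. Its weighted average is at most $1/\gamma$.

Disagreement bonuses are familiar in practice (Pathak et al., 2019). Tilted, tempered posteriors appear in Feel-Good Thompson sampling (Zhang, 2022; Agarwal and Zhang, 2022), where the tilt favors models that promise a high value. Our tilt ignores values and favors dissent on an unlabeled sample.

**Theorem 1.** *Fix $h\in(0,1]$ and $\delta\in(0,1)$. Run Algorithm 1 with $\Lambda=\log(|\mathcal M|/\delta)$ and $\kappa=\frac12\wedge\sqrt{\Lambda/(32hT)}$. With probability at least $1-\delta$,*
$$
\mathbf{Reg}_h(T)\le 640\sqrt{T\Lambda/h}.
$$
*With $\Lambda=\log|\mathcal M|$, the same bound holds in expectation.*

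**Key features of Algorithm 1.**

- *Statistical optimality.* The rate equals the bandit rate and is optimal up to a constant (Theorem 4). It holds for every finite class, including those in which finding an optimal policy takes exponentially many episodes.
- *Oracle usage.* Each round makes one planning call. The expected total number of base samples is $\kappa T=O(\sqrt{T\Lambda/h})$. The algorithm does maintain one weight per model, which Section 3.1 avoids.

**Proof sketch for Theorem 1.** For any policy, any two models and any $\beta$, Lemma 3 gives
$$
\mathrm{TV}\big(\mathbb P^{M^\star,\pi},\mathbb P^{\widehat M,\pi}\big)\le4\,\mathbb E^{\widehat M,\pi}[B_\beta]+4\,\mathbb E^{M^\star,\pi}\Big[\sum_{z:\,n_\tau(z)>0}1\wedge\frac{c_{M^\star,\widehat M}(z)}{\beta(z)}\Big].
$$
The two expectations use different laws. The first uses the estimated model, so the planner can account for it. The second uses the true model, where the comparator is smooth. It is therefore at most $u_t/h$, where $u_t=\int v_{t,M^\star}\,d\mu_{x_t}$.

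It follows that the regret in round $t$ is $O(\gamma I_t+1/\gamma+u_t/h)$, where $I_t$ measures how well $\pi_t$ distinguishes $M^\star$ from the weighted models. Step 4 raises the weight of $M^\star$ when $I_t$ is large. Step 3 raises it when $u_t$ is large. Since that weight cannot exceed one, $\sum_tI_t=O(\Lambda)$ and $\sum_tu_t=O(\Lambda/\kappa)$.

### 3.1 An Oracle-Efficient Variant

In this subsection $\mathcal M$ may be infinite, and no policy in $\Pi$ repeats a query. The latter holds for MDPs whose state includes the step index. We access $\mathcal M$ only through two oracles.

**Assumption 2 (Online estimation).** Before $\pi_t$ is chosen, an oracle outputs a model $\widehat M_t$ based on past rounds. For any way of choosing contexts and policies,
$$
\mathbb E\sum_{t=1}^T d_{\mathsf H}^2\big(\mathbb P_{x_t}^{M^\star,\pi_t},\mathbb P_{x_t}^{\widehat M_t,\pi_t}\big)\le\mathbf{Est}.
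$$

**Assumption 3 (Weighted online regression).** Fix $x$, $\widehat M$ and $U>0$. An oracle repeatedly outputs $b_j:\mathcal Z\to[0,1]$, then receives an adaptively chosen weight $a_j\in[0,U]$, point $z_j$ and label $o_j\in[-1,2]$. For each $M\in\mathcal M$,
$$
\mathbb E\sum_{j=1}^n a_j\Big[(b_j(z_j)-o_j)^2-(c_{M,\widehat M}(z_j)-o_j)^2\Big]\le U\,\mathbf{Reg}_{\mathsf{Sq}}(n).
$$

Assumption 2 is an estimation oracle in the sense of Foster et al. (2021), with its output required to be a model as defined in Section 2. For finite classes, both assumptions hold with bounds $O(\log|\mathcal M|)$; see Appendix A.3.

> **Algorithm 2: Oracle version**
>
> **Input:** $h$, $\gamma>0$, and an integer $n\ge\gamma^2\,\mathbf{Reg}_{\mathsf{Sq}}(n)$.
>
> In round $t$, obtain $x_t$ and $\widehat M_t$, and restart the regression oracle with $U=\gamma/h$. For $j=1,\dots,n$:
> 1. Get $b_j$. Set $\beta_j=\gamma b_j+1/\gamma$ and $\pi^j=\mathsf{Plan}(x_t,\widehat M_t,\beta_j)$.
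> 2. With probability $1/2$, draw $z\sim\mu_{x_t}$. Feed it to the regression oracle with label $b_j(z)+1$ and weight $1/(h\beta_j(z))$.
> 3. Otherwise simulate $\pi^j$ in $\widehat M_t$, and take a visited $z$ that maximizes $b_j$. Feed it with label $b_j(z)-1$ and weight $\gamma$. If there was no query, feed an example of weight zero.
>
> Run a uniformly random policy among $\pi^1,\dots,\pi^n$, and update the estimation oracle.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 with $\gamma=\sqrt{13T/(48h\,\mathbf{Est})}$ satisfies*
$$
\mathbb E[\mathbf{Reg}_h(T)]\le100\sqrt{T\,\mathbf{Est}/h}.
$$
*Each round uses $O(n)$ oracle calls and simulated trajectories.*

For the finite-class oracles just mentioned, $n=O(T/h)$ suffices.

## 4 Adapting to Unknown Smoothness

Algorithm 1 uses $h$ only through the choice of $\kappa$. Any fixed choice gives a guarantee at all smoothness levels.

**Theorem 3.** *Run Algorithm 1 with any $\kappa\in(0,1/2]$ and $\Lambda=\log(|\mathcal M|/\delta)$. Put $R=\kappa T$. With probability at least $1-\delta$,*
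$$
\mathbf{Reg}_h(T)\le1792\,R+\frac{56\,T\Lambda}{hR}\qquad\text{for all }h\in(0,1].
$$
*With $\Lambda=\log|\mathcal M|$, the bound holds in expectation for each $h$.*

For bandits, Zhu and Mineiro (2022) obtain this tradeoff up to logarithmic factors by combining several learners through a master algorithm. The next result shows that it cannot be improved.

**Theorem 4.** *Let $K\ge8$ and $m,T\ge1$ be integers, let $R>0$, and put $\Lambda'=\log(1+m/4)$. There is a problem with one context and $|\mathcal M|=Km+1$ such that any learner with $\mathbb E[\mathbf{Reg}_1(T)]\le R$ under every model has, under some model,*
$$
\mathbb E[\mathbf{Reg}_{1/K}(T)]\ge\frac T{16}\wedge\frac{KT\Lambda'}{256R}.
$$
*In particular, there is such a problem whose minimax regret at $h=1/K$ is at least $\frac1{16}\big(T\wedge\sqrt{T\Lambda'/h}\big)$.*

For $m\ge K$ we have $\Lambda'=\Theta(\log|\mathcal M|)$. Theorem 1 is then tight up to a constant, and so is Theorem 3 for $\sqrt{T\Lambda}\le R\le\sqrt{KT\Lambda}$.

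## 5 Extensions

### 5.1 Competing with Policies Covered by a Reference

Suppose every policy makes $H$ queries, and the learner has a reference policy $\pi_{\rm ref}\in\Pi$, such as a pretrained controller. Let $d^\pi_{x,i}$ be the true law of the $i$-th query. Say that $\pi$ is *$C$-covered at $x$*, for $C\ge1$, if
$$
\sum_{i=1}^H d^\pi_{x,i}\le C\sum_{i=1}^H d^{\pi_{\rm ref}}_{x,i}.
$$
This is implied by the single-policy concentrability condition of offline reinforcement learning (Rashidinejad et al., 2021). The reference itself may be far from optimal.

**Corollary 1.** *Without a sampling oracle or offline data, a learner can achieve expected regret $O(\sqrt{CHT\log|\mathcal M|})$ against the best $C$-covered policy for each context.*

*Proof.* Let $\mu_x=\frac1H\sum_i d^{\pi_{\rm ref}}_{x,i}$. Every $C$-covered policy is $1/(CH)$-smooth. Algorithm 1 only samples from $\mu_x$, so the dependence of $\mu_x$ on $M^\star$ is harmless.

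Toss the coin in step 3 before acting. When a sample is needed, run $\pi_{\rm ref}$ instead of $\pi_t$, and return a uniformly random query from its trajectory. The algorithm does not use the trajectory of $\pi_t$ in these rounds, so Theorem 1 still applies to the planned policies. The substitutions cost at most $\kappa T$ in expectation. ∎

### 5.2 Standard Regret in Tabular and Factored Problems

If $\mathcal Z$ is finite and $\mu_x$ is uniform, every policy satisfies (1) with $h=1/|\mathcal Z|$, however often it repeats queries. Theorem 1 therefore gives the following.

**Corollary 2.** *If $\mathcal Z$ is finite, the expected regret against the best policy in $\Pi$ for each context is $O(\sqrt{|\mathcal Z|\,T\log|\mathcal M|})$.*

For time-homogeneous contextual MDPs with $S$ states, $A$ actions and total cost in $[0,1]$, this is $O(\sqrt{SAT\log|\mathcal M|})$ at every horizon. In the same normalization, the oracle-efficient algorithm of Levy et al. (2023) has a bound larger by a factor of at least $H^{3/2}$. For factored MDPs, $|\mathcal Z|$ is the sum over factors of the number of parent configurations.

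Whether long horizons make learning harder was asked by Jiang and Agarwal (2018). See Zhang et al. (2022) for horizon-free regret in a single tabular MDP.

### 5.3 Infinite Model Classes

Finite covers extend Theorem 1 to parametric classes.

**Corollary 3.** *Replace Assumption 1 by the existence of $M^\circ\in\mathcal M$ with $\mathrm{TV}(\mathbb P_x^{M^\star,\pi},\mathbb P_x^{M^\circ,\pi})\le\varepsilon$ for all $x$ and $\pi\in\Pi$. Then*
$$
\mathbb E[\mathbf{Reg}_h(T)]\le640\sqrt{T\log|\mathcal M|/h}+8\varepsilon T^2.
$$

## 6 Discussion

Excluding comparators that concentrate on small sets is enough for optimal exploration in sequential problems. Once $h$ and the size of the model class are fixed, long adaptive interactions have the same worst-case regret as single queries, up to a constant.

The result has three limitations. We assume that the model is realizable, which is stronger than realizability of a value function. We require observed queries and answers, so latent states are not covered. Our computational guarantees are relative to a planning oracle, and planning in a general model can be hard.

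It remains open whether Algorithm 2 can be run with a constant number of oracle calls per round. We also do not claim that (1) is the strongest benchmark admitting $\sqrt T$ regret, a question that Zhu and Mineiro raise for bandits.

## References

- A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. NeurIPS, 2022.
- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. ICML, 2024.
- B. Davis. On the integrability of the martingale square function. Israel J. Math., 1970.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- C. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.
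- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- T. S. Jayram. Hellinger strikes back. APPROX-RANDOM, 2009.
- N. Jiang and A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Y. Kabanov, R. Liptser and A. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields, 1986.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Krishnamurthy, J. Langford, A. Slivkins and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. JMLR, 2020.
- O. Levy, A. Cohen, A. Cassel and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.
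- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- D. Pathak, D. Gandhi and A. Gupta. Self-supervised exploration via disagreement. ICML, 2019.
- H. Qin and C. Zhang. Taming the monster every context. arXiv:2602.09456, 2026.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS, 2021.
- S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. ICML, 2012.
- M. Rucker, Y. Zhu and P. Mineiro. Infinite action contextual bandits with reusable data exhaust. ICML, 2023.
- Y. Song, J. A. Bagnell and A. Singh. Hybrid reinforcement learning from offline observation alone. ICML, 2024.
- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
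- T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
- Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. ICML, 2022.

## A Proofs and Supporting Results for Section 3

Appendix A.1 develops the supporting lemmas. Appendices A.2 and A.3 prove Theorems 1 and 2.

### A.1 Supporting Results

The context is fixed throughout this subsection.

**Lemma 1.** *If $\pi$ is $h$-smooth and $v\ge0$ is measurable, then*
$$
\mathbb E^{M^\star,\pi}\sum_{z:\,n_\tau(z)>0}v(z)\le\frac1h\int v\,d\mu.
$$

*Proof.* Take a refining sequence of finite measurable partitions of $\mathcal Z$ that separates points. Fix a measurable $E$. For each partition, count the cells $C$ such that $\tau$ visits $C\cap E$. By (1), the expected count is at most $\sum_C\mu(C\cap E)/h=\mu(E)/h$.

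These counts increase to the number of distinct queries in $E$. Monotone convergence proves the claim for indicators, and hence for all $v\ge0$. ∎

#### A.1.1 Comparing Two Trajectory Laws

Fix a policy $\pi$ and any two models $M,M'$, not necessarily in $\mathcal M$. Write
$$
P=\mathbb P^{M,\pi},\qquad Q=\mathbb P^{M',\pi},\qquad c=c_{M,M'},\qquad D=D_{M,M'}.
$$
Pad trajectories to a common length $n$ with dummy steps that are identical under both models. Dummy steps do not count as queries and have $c=0$.

Let $\mathcal G_i=\sigma(\omega,y_1,\dots,y_i)$. Then $z_i$ and $\rho_i:=1-c(z_i)$ are $\mathcal G_{i-1}$-measurable.

Let $\overline{\mathbb E}$ denote expectation under $(P+Q)/2$. Let $p_i,q_i$ be the densities of $P,Q$ on $\mathcal G_i$ relative to this measure. They are martingales with $p_i+q_i=2$ and $p_0=q_0=1$. Put $g_i=\sqrt{p_iq_i}\in[0,1]$.

The measure $\sqrt{dP\,dQ}$ on $\mathcal G_i$ is obtained from the corresponding measure on $\mathcal G_{i-1}$ through the kernel $\sqrt{dM(z_i)\,dM'(z_i)}$, whose mass is $\rho_i$. Hence
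$$
\overline{\mathbb E}[g_i\mid\mathcal G_{i-1}]=\rho_ig_{i-1}. \tag{4}
$$
Finally, set $\theta_i=\prod_{j\le i}\rho_j^2$ and $S_i=\sqrt{1-\theta_i}$. Then $S_0=0$ and
$$
S_i^2\le1\wedge2\sum_{j\le i}c(z_j). \tag{5}
$$

The next lemma is related to the inequality of Davis (1970) and the Hellinger-process bounds of Kabanov et al. (1986). What we need in addition is the freedom to split the bound between the two laws. The potential in the proof has the form of Helstrom's (1976) two-state discrimination formula.

**Lemma 2.** *Let $A_i,A_i'$ be bounded, nondecreasing and $\mathcal G_{i-1}$-measurable, with $A_0=A_0'=0$. If $S_i\le A_i+A_i'$ for all $i$, then*
$$
\mathrm{TV}(P,Q)\le4\,\mathbb E_P[A_n]+4\,\mathbb E_Q[A_n'].
$$

*Proof.* Let $U_i=\sqrt{1-\theta_ig_i^2}$. Then $U_0=0$, and
$$
\mathrm{TV}(P,Q)=\tfrac12\overline{\mathbb E}|p_n-q_n|=\overline{\mathbb E}\sqrt{1-g_n^2}\le\overline{\mathbb E}[U_n].
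$$
Fix $i$, and write $g=g_{i-1}$ and $f(\theta)=\sqrt{1-\theta g^2}$. The map $s\mapsto\sqrt{1-\theta_is^2}$ is concave on $[0,1]$. Jensen's inequality and (4) give
$$
\overline{\mathbb E}[U_i\mid\mathcal G_{i-1}]\le f(\theta_i\rho_i^2).
$$
The map $u\mapsto f(\theta_{i-1}-u)-f(\theta_{i-1})$ is concave and nondecreasing on $[0,\infty)$, and vanishes at zero. Also,
$$
\theta_{i-1}-\theta_i\rho_i^2=\theta_{i-1}(1-\rho_i^4)\le2(\theta_{i-1}-\theta_i).
$$
Therefore $f(\theta_i\rho_i^2)-f(\theta_{i-1})\le2\big(f(\theta_i)-f(\theta_{i-1})\big)$.

The function $S\mapsto f(1-S^2)=\sqrt{1-g^2+S^2g^2}$ is $g^2$-Lipschitz on $[0,1]$, because $1-g^2+S^2g^2\ge S^2$. Since $U_{i-1}=f(\theta_{i-1})$, summing over $i$ yields
$$
\mathrm{TV}(P,Q)\le2\sum_{i=1}^n\overline{\mathbb E}\big[g_{i-1}^2(S_i-S_{i-1})\big]. \tag{6}
$$

The process $g_i^2=p_i(2-p_i)$ is a supermartingale. The variable $W_i=A_i+A_i'-S_i$ is nonnegative and $\mathcal G_{i-1}$-measurable, with $W_0=0$. Summation by parts gives
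$$
\sum_{i=1}^n\overline{\mathbb E}\big[g_{i-1}^2(W_i-W_{i-1})\big]=\sum_{i=1}^n\overline{\mathbb E}\big[(g_{i-1}^2-g_i^2)W_i\big]+\overline{\mathbb E}[g_n^2W_n]\ge0.
$$
We may thus replace $S$ by $A+A'$ in (6). Finally, use $g_{i-1}^2\le2p_{i-1}$ on the increments of $A$, and $g_{i-1}^2\le2q_{i-1}$ on those of $A'$. ∎

**Lemma 3 (Simulation).**

*(a) For measurable $\beta:\mathcal Z\to[0,\infty)$, let $v=1\wedge(c/\beta)$ and $V(\tau)=1\wedge\sum_{z:\,n_\tau(z)>0}v(z)$. Then*
$$
\mathrm{TV}(P,Q)\le4\,\mathbb E_P[V]+4\,\mathbb E_Q[B_\beta].
$$

*(b) For every $\lambda>0$, $\ \mathrm{TV}(P,Q)\le4\lambda\,\mathbb E_P[D]+2/\lambda$.*

*Proof.* (a) Let $A_i$ and $A_i'$ be $V$ and $B_\beta$ evaluated on the first $i$ queries. If either equals one, then $S_i\le A_i+A_i'$.

Otherwise, every $z$ visited so far has $v(z)<1$, so $c(z)=\beta(z)v(z)$. This also holds when $\beta(z)=0$. Moreover, $\beta(z)$ times the number of visits to $z$ so far is at most $A_i'$. Hence $\sum_{j\le i}c(z_j)\le A_i'A_i$. By (5),
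$$
S_i^2\le2A_iA_i'\le(A_i+A_i')^2,
$$
and Lemma 2 applies.

(b) Let $A_i$ be $\sqrt{2D}$ evaluated on the first $i$ queries, and let $A_i'=0$. Apply Lemma 2, and then $\sqrt{2D}\le\lambda D+1/(2\lambda)$. ∎

The following lemma is a capped form of standard likelihood and Hellinger chain-rule estimates (Jayram, 2009; Foster et al., 2021).

**Lemma 4.** *Let $\xi=\prod_iM'(y_i\mid z_i)/M(y_i\mid z_i)$, with densities relative to any common dominating kernel. Then*

*(a) $\ \mathbb E_P[\xi^{1/4}]\le1-\mathbb E_P[D]/4$;*

*(b) $\ \mathbb E_P[D]/6\le d_{\mathsf H}^2(P,Q)\le24\,\mathbb E_P[D]$.*

*Proof.* (a) If some $\rho_i=0$, then $\xi=0$ almost surely under $P$. Iterated conditioning gives $\mathbb E_P[\sqrt\xi/\prod_i\rho_i]\le1$. By Cauchy–Schwarz and $\prod_i\rho_i\le e^{-D}\le1-D/2$,
$$
\mathbb E_P[\xi^{1/4}]\le\Big(\mathbb E_P\prod_i\rho_i\Big)^{1/2}\le1-\mathbb E_P[D]/4.
$$

(b) Hölder's inequality, $\mathbb E_P[\xi]\le1$ and part (a) give
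$$
1-d_{\mathsf H}^2(P,Q)=\mathbb E_P[\xi^{1/2}]\le\big(\mathbb E_P[\xi^{1/4}]\big)^{2/3}\le1-\mathbb E_P[D]/6.
$$
By symmetry, $\mathbb E_Q[D]\le6d_{\mathsf H}^2(P,Q)$ as well.

For the upper bound, let $\sigma$ be the first $i$ with $\sum_{j\le i}c(z_j)\ge1$, or $\infty$ if there is none. Put
$$
e_i=c(z_i)\mathbf 1\{\sigma>i\}+\mathbf 1\{\sigma=i\}.
$$
Then $e_i$ is $\mathcal G_{i-1}$-measurable and $\sum_ie_i\le2D$. By (4),
$$
\overline{\mathbb E}[g_i\mathbf 1\{\sigma>i\}]=\overline{\mathbb E}[g_{i-1}\mathbf 1\{\sigma>i-1\}]-\overline{\mathbb E}[g_{i-1}e_i].
$$
Telescoping and applying Cauchy–Schwarz,
$$
d_{\mathsf H}^2(P,Q)=1-\overline{\mathbb E}[g_n]\le\sum_i\overline{\mathbb E}[g_{i-1}e_i]\le2\sqrt{\mathbb E_P[D]\,\mathbb E_Q[D]}.
$$
Substitute the bound on $\mathbb E_Q[D]$ and rearrange. ∎

#### A.1.2 Bounding the Regret of One Round

Fix a round of Algorithm 1 and drop the index $t$. Define
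$$
\overline D(\tau):=\sum_Mw(M)D_{M,M^\star}(\tau),\qquad I:=\mathbb E^{M^\star,\pi_t}[\overline D].
$$

**Lemma 5.** *For every $z$ and $\tau$:*

*(a) $\ D_{\widehat M,M^\star}(\tau)\le8\overline D(\tau)$;*

*(b) $\ \sum_Mw(M)v_M(z)\le1/\gamma$;*

*(c) $\ B_\beta(\tau)\le18\gamma\,\overline D(\tau)$.*

*Proof.* (a) Fix $z$. The median's ball has radius at most $r(M^\star)$. This ball and the ball of radius $r(M^\star)$ around $M^\star(z)$ each have weight above $1/2$, so they intersect. Thus
$$
d_{\mathsf H}(\widehat M(z),M^\star(z))\le2r(M^\star).
$$
By minimality of $r(M^\star)$, models of total weight at least $1/2$ lie at distance at least $r(M^\star)$ from $M^\star(z)$. Call this set $E_z$. For $M\in E_z$ we have $c_{M,M^\star}(z)\ge c_{\widehat M,M^\star}(z)/4$.

Put $a_i=c_{\widehat M,M^\star}(z_i)$ and $a=\sum_ia_i$. We may assume $a>0$. Since $1\wedge(sa)\ge s(1\wedge a)$ for $s\in[0,1]$,
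$$
D_{M,M^\star}(\tau)\ge\frac{1\wedge a}{4a}\sum_ia_i\mathbf 1\{M\in E_{z_i}\}.
$$
Averaging over $M\sim w$ proves (a).

(b) The sum in (3) is continuous and nonincreasing in $b>0$, and tends to zero as $b\to\infty$. If $\beta(z)>0$, it equals $1/\gamma$ at $b=\beta(z)$. If $\beta(z)=0$, let $b\downarrow0$.

(c) Suppose $\beta(z)>0$, and put $k=n_\tau(z)$. Then
$$
D_{M,\widehat M}(\tau)\ge1\wedge k\,c_{M,\widehat M}(z)\ge\big(1\wedge k\beta(z)\big)\,v_M(z).
$$
Average over $M\sim w$, use the equality in (b), and maximize over $z$. This gives $B_\beta\le\gamma\sum_Mw(M)D_{M,\widehat M}$.

The triangle inequality for $d_{\mathsf H}$ gives $D_{M,\widehat M}\le2D_{M,M^\star}+2D_{\widehat M,M^\star}$. Now apply (a). ∎

**Lemma 6.** *Let $V^\star(\tau)=1\wedge\sum_{z:\,n_\tau(z)>0}v_{M^\star}(z)$. For every $\pi\in\Pi$,*
$$
L_{M^\star}(\pi_t)-L_{M^\star}(\pi)\le112\gamma I+\frac{40}\gamma+4\,\mathbb E^{M^\star,\pi}[V^\star].
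$$

*Proof.* Optimality of $\pi_t$ and Lemma 3(a) give
$$
\mathbb E^{\widehat M,\pi_t}[\ell-4B_\beta]\le\mathbb E^{\widehat M,\pi}[\ell-4B_\beta]\le L_{M^\star}(\pi)+4\,\mathbb E^{M^\star,\pi}[V^\star].
$$
Lemma 3(b) with $\lambda=\gamma/4$, together with Lemma 5(a), gives
$$
\mathrm{TV}\big(\mathbb P^{M^\star,\pi_t},\mathbb P^{\widehat M,\pi_t}\big)\le8\gamma I+8/\gamma.
$$
Since $\ell-4B_\beta$ takes values in an interval of length five,
$$
L_{M^\star}(\pi_t)\le\mathbb E^{\widehat M,\pi_t}[\ell-4B_\beta]+40\gamma I+\frac{40}\gamma+4\,\mathbb E^{M^\star,\pi_t}[B_\beta].
$$
The last term is at most $72\gamma I$ by Lemma 5(c). ∎

### A.2 Proof of Theorem 1

We first allow any $\kappa\in(0,1/2]$. Let $u_t=\int v_{t,M^\star}\,d\mu_{x_t}$. Lemmas 1 and 6 give, for all $h$ simultaneously,
$$
\mathbf{Reg}_h(T)\le112\gamma\sum_tI_t+\frac{40T}\gamma+\frac4h\sum_tu_t. \tag{7}
$$
A round with no smooth policy has nonpositive regret, so it is covered too.

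Condition on the past and on $x_t$. This determines $I_t$ and $u_t$. Consider the ratio $w_t(M^\star)/w_{t+1}(M^\star)$, which is almost surely finite.

If step 4 is used, Lemma 4(a) shows that the ratio has expectation at most $1-I_t/4$. If step 3 is used, Lemma 5(b) gives
$$
\frac{w_t(M^\star)}{w_{t+1}(M^\star)}=\frac{1+\sum_Mw_t(M)v_{t,M}(\tilde z)}{1+v_{t,M^\star}(\tilde z)}\le1-\frac{v_{t,M^\star}(\tilde z)}2+\frac1\gamma,
$$
where we used $1/(1+v)\le1-v/2$ on $[0,1]$.

Since $\kappa\le1/2$, the overall conditional expectation of the ratio is at most $\exp(-I_t/8-\kappa u_t/2+\kappa/\gamma)$. Iterate this bound, using $w_1(M^\star)=1/|\mathcal M|$, $w_{T+1}(M^\star)\le1$ and $\kappa T/\gamma=\Lambda$. We obtain
$$
\mathbb E\exp\Big(\frac18\sum_tI_t+\frac\kappa2\sum_tu_t\Big)\le|\mathcal M|\,e^\Lambda.
$$
For $\Lambda=\log(|\mathcal M|/\delta)$, Markov's inequality shows that the exponent is at most $2\Lambda$ with probability at least $1-\delta$. On that event,
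$$
\sum_tI_t\le16\Lambda,\qquad\sum_tu_t\le4\Lambda/\kappa.
$$
For $\Lambda=\log|\mathcal M|$, Jensen's inequality gives the same two bounds in expectation. Substituting into (7),
$$
\mathbf{Reg}_h(T)\le1792\,\kappa T+\frac{40\Lambda}\kappa+\frac{16\Lambda}{h\kappa}\le1792\,\kappa T+\frac{56\Lambda}{h\kappa}. \tag{8}
$$
If $\sqrt{\Lambda/(32hT)}\le1/2$, the stated choice of $\kappa$ makes (8) at most $640\sqrt{T\Lambda/h}$. Otherwise the claimed bound exceeds $T$ and holds trivially. ∎

### A.3 Proof of Theorem 2

Fix a round, and write $c=c_{M^\star,\widehat M_t}$ and $D=D_{M^\star,\widehat M_t}$. Let $\widehat{\mathbb E}_j$ denote expectation under $\mathbb P^{\widehat M_t,\pi^j}$. Let $G_j$ be the expected $j$-th summand in Assumption 3 for $M=M^\star$, conditional on everything up to the choice of $\pi^j$.

For $b,c\in[0,1]$ we have $(c-b)^2\le c+b$. With label $b+1$, the difference of squared errors is
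$$
2(c-b)-(c-b)^2\ge c-3b.
$$
With label $b-1$, it is at least $b-3c$.

We have $b_j/\beta_j\le1/\gamma$ everywhere. At the point $z$ selected in step 3, we also have $c(z)\le D$ and, since no query repeats, $B_{\beta_j}\le\gamma b_j(z)+1/\gamma$. Therefore
$$
2G_j\ge\frac1h\int\frac c{\beta_j}\,d\mu-\frac3{h\gamma}+\widehat{\mathbb E}_j[B_{\beta_j}]-\frac1\gamma-3\gamma\,\widehat{\mathbb E}_j[D]. \tag{9}
$$
Suppose a smooth policy exists. Optimality of $\pi^j$, Lemma 3(a) and Lemma 1 give
$$
L_{\widehat M_t}(\pi^j)-\mathsf{Smooth}_h(x_t)\le4\,\widehat{\mathbb E}_j[B_{\beta_j}]+\frac4h\int\frac c{\beta_j}\,d\mu.
$$
Lemma 3(b) gives $L_{M^\star}(\pi^j)-L_{\widehat M_t}(\pi^j)\le4\gamma\,\widehat{\mathbb E}_j[D]+2/\gamma$. Combining these bounds with (9) and Lemma 4(b),
$$
L_{M^\star}(\pi^j)-\mathsf{Smooth}_h(x_t)\le8G_j+\frac{18}{h\gamma}+96\gamma\,d_{\mathsf H}^2\big(\mathbb P^{M^\star,\pi^j},\mathbb P^{\widehat M_t,\pi^j}\big).
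$$
All regression weights are at most $\gamma/h$. Assumption 3 and the choice of $n$ give $\frac1n\sum_j\mathbb E[G_j]\le1/(h\gamma)$.

Average over $j$ and sum over rounds, noting again that rounds with no smooth policy have nonpositive regret. This yields
$$
\mathbb E[\mathbf{Reg}_h(T)]\le\frac{26T}{h\gamma}+96\gamma\,\mathbf{Est}\le100\sqrt{T\,\mathbf{Est}/h}.\qquad∎
$$

**Oracles for finite classes.** For Assumption 2, update the weights by step 4 of Algorithm 1 in every round, and output the median model. The argument of Appendix A.2 gives $\mathbb E\sum_tI_t\le4\log|\mathcal M|$ for any choice of policies. Lemmas 4(b) and 5(a) then give $\mathbf{Est}=768\log|\mathcal M|$.

For Assumption 3, the weighted losses are $1/(8U)$-exp-concave in the prediction. Exponentially weighted averaging therefore gives $\mathbf{Reg}_{\mathsf{Sq}}(n)=8\log|\mathcal M|$.

## B Proofs for Section 4

### B.1 Proof of Theorem 3

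Inequality (8) was proved for every $\kappa\in(0,1/2]$, both in expectation and on an event that does not depend on $h$. Substitute $\kappa=R/T$. ∎

### B.2 Proof of Theorem 4

The construction combines grouped experts, as in Chen et al. (2024), with the safe option used in lower bounds on adaptivity, as in Hadiji (2019).

Let $\varepsilon=\frac12\wedge\frac{K\Lambda'}{32R}$. Take $\mathcal Z=[K]$ with uniform $\mu$, and $\mathcal Y=\{0,1\}^m$. In the null model, every answer consists of independent fair bits. In model $(j,e)\in[K]\times[m]$, bit $e$ of the answer to query $j$ has mean $1/2-\varepsilon$, and nothing else changes.

Policy $(j,e)$ queries $j$ once and incurs bit $e$ as its loss. It is $1/K$-smooth. There is also a safe policy, which makes no query and has loss $1/2-\varepsilon/2$. It is $1$-smooth.

Let $N_j$ be the number of rounds in which the learner queries $j$. Under the null model, each query costs $\varepsilon/2$ relative to the safe policy. Some $j$ therefore satisfies
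$$
\mathbb E_0[N_j]\le s:=\frac1K\Big(T\wedge\frac{2R}\varepsilon\Big).
$$
Put $n=\lfloor4s\rfloor$. Then
$$
\mathbb P_0(N_j\le n)\ge3/4,\qquad n\le T/2,\qquad4\varepsilon^2n\le\Lambda'.
$$

Draw the successive answers to each query in advance. The event $\{N_j\le n\}$ depends on the answers to $j$ only through the first $n$ of them. Compare their null law with their law under model $(j,e)$, averaged over uniform $e$.

For one answer, the likelihood ratio of model $(j,e)$ is $1+2\varepsilon(1-2y_e)$. Under the null, these ratios are independent across $e$, with mean one and second moment $1+4\varepsilon^2$. The $\chi^2$-divergence of the mixture from the null is thus
$$
\frac{(1+4\varepsilon^2)^n-1}m\le\frac{e^{\Lambda'}-1}m=\frac14.
$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. Hence, for some $e$, the event $\{N_j\le n\}$ has probability at least $1/2$ under model $(j,e)$.

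In that model, $\mathsf{Smooth}_{1/K}=1/2-\varepsilon$. Every round has nonnegative regret, and every round that does not query $j$ has regret at least $\varepsilon/2$. The expected regret is at least
$$
\frac12\cdot\frac T2\cdot\frac\varepsilon2=\frac T{16}\wedge\frac{KT\Lambda'}{256R}.
$$

For the last claim, take $R=\sqrt{KT\Lambda'}/16$. Since $\mathbf{Reg}_{1/K}\ge\mathbf{Reg}_1$, either the regret at level $1/K$ exceeds $R$ under some model, or the bound just proved applies. ∎

## C Proof of Corollary 3

First suppose that answers are generated by $M^\circ$, with the same sampler and the same rule for choosing contexts. Lemma 6 and the weight argument of Appendix A.2 then apply with $M^\circ$ in place of $M^\star$. Let $V^\circ$ and $u_t$ denote the corresponding quantities.

If $\pi$ is $h$-smooth under $M^\star$, then Lemma 1 and $0\le V^\circ\le1$ give
$$
\mathbb E^{M^\circ,\pi}[V^\circ]\le u_t/h+\varepsilon.
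$$
The expected loss of any policy differs by at most $\varepsilon$ between the two models. So in this experiment, $\mathbf{Reg}_h(T)$, still defined through $M^\star$, has expectation at most $640\sqrt{T\log|\mathcal M|/h}+6\varepsilon T$.

By coupling round by round, the law of this experiment is within total variation distance $\varepsilon T$ of the real one. Since $\mathbf{Reg}_h(T)\in[-T,T]$, its expectation changes by at most $2\varepsilon T^2$. Finally, $6\varepsilon T+2\varepsilon T^2\le8\varepsilon T^2$. ∎
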